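# Large deviations of the largest eigenvalue of a renormalized sample correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the largest eigenvalue of the renormalized Pearson correlation matrix exceeds a level $x>2$. The entries are i.i.d. with $2+\delta$ moments, and $p\asymp n^t$ with $t>1$. We give a necessary and sufficient condition for this probability to be $\exp\{-(1+o(1))nI_\kappa(x)\}$ for all $x>2$, where the explicit rate $I_\kappa$ depends only on the kurtosis. For $t\ge3$ the condition is a finite fourth moment. For $t<3$ it is finiteness of all exponential moments of order $3-t$. Under regular variation assumptions, and off two critical lines, we also find the exact slower rates for heavier tails. In particular, no polynomial moment condition guarantees exponential decay when $1<t<3$.

## 1. Introduction

Let $\mathbf Y$ be a $p\times n$ data matrix from the independent components model with diagonal population covariance. Up to a location and a scale in each row, its entries are i.i.d. copies of a standardized variable $\xi$. Put $N=n-1$ and $\Phi=\mathbf I_n-n^{-1}\mathbf 1\mathbf 1^\top$. If $\mathbf y_k$ is the $k$th row, let $\mathbf r_k=\Phi\mathbf y_k/\|\Phi\mathbf y_k\|$. For a constant row, take $\mathbf r_k$ uniform on the unit sphere of $\mathbf 1^\perp$. The sample correlation matrix $\mathbf R_n$ is the Gram matrix of the $\mathbf r_k$. Jiang, Zhu and Li (2025) study its renormalization
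$$
\mathbf B_n=\sqrt{\frac Np}\sum_{k=1}^p\Big(\mathbf r_k\mathbf r_k^\top-\frac\Phi N\Big),\qquad
\lambda_1(\mathbf B_n)=\sqrt{\frac Np}\,\lambda_1(\mathbf R_n)-\sqrt{\frac pN}.
$$

For $p\asymp n$, the extreme eigenvalues of $\mathbf R_n$ were studied by Jiang (2004) and Heiny and Mikosch (2018). Li et al. (2026) showed that heavy tails create outliers when several rows have a large entry in the same column. For $p\asymp n^t$ with $t>1$, Jiang, Zhu and Li (2025, Theorem 2.6) obtain $\lambda_1(\mathbf B_n)\to2$ under $\mathbb E|\xi|^{2t+2}<\infty$. For entries truncated at $o((np)^{1/(2t+2)})$, they also obtain
$$
\mathbb P(\lambda_1(\mathbf B_n)\ge x)=o(n^{-\ell})\qquad\text{for all }x>2,\ \ell>0.\tag{1}
$$

Exact exponential rates are known for other ensembles. Ben Arous, Dembo and Guionnet (2001) treat the GOE, and Maïda (2007) its rank-one deformations. Guionnet and Husson (2020) treat sharp sub-Gaussian Wigner and covariance matrices. Cook, Ducatez and Guionnet (2023) treat more general sub-Gaussian Wigner matrices, and Augeri (2016) those with stretched exponential tails. These works rely on independent entries with moments of all orders. The comparison theorems of Brailovskaya and van Handel (2024) and Tropp (2026) apply to sums such as $\mathbf B_n$, but give tail bounds rather than exact rates. To our knowledge, the true size of the probability in (1) has not been determined.

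This paper shows how far (1) can be improved. No truncation is assumed. First, we characterize the populations that have a Gaussian-type rate at speed $n$. The tail condition becomes weaker as $t$ grows, and four moments suffice from $t=3$ on. Second, for $1<t<3$ we find the best logarithmic bound implied by a moment of order $\alpha>t+1$, and a population that attains it. Third, we find another exact rate when the fourth moment is infinite and $p$ is large enough.

The main difficulty is that an additive Gaussian approximation cannot resolve exponentially small probabilities. We replace the rows one at a time and control the *relative* error. The estimate uses the rank-one form of each summand and the bound $\|\mathbf r_k\|=1$.

Section 2 states the results, Section 3 applies them to an independence test, and Section 4 contains the proofs.

## 2. Main Results

### 2.1 Preliminaries

The following assumptions hold throughout.

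**Assumption 2.1.** The law of $\xi$ is fixed, $\mathbb E\xi=0$, $\mathbb E\xi^2=1$, and $\mathbb E|\xi|^{2+\delta}<\infty$ for some $\delta>0$. We write $\kappa=\mathbb E\xi^4\in[1,\infty]$.

**Assumption 2.2.** $p\asymp n^t$ for some $t>1$.

For $x\ge2$, let $\theta=\theta(x)=(x+\sqrt{x^2-4})/2$, so that $x=\theta+1/\theta$. The GOE rate function is
$$
I(x)=\frac12\int_2^x\sqrt{y^2-4}\,dy=\frac{\theta^2-\theta^{-2}}4-\log\theta .
$$
For $\kappa\le3$, put $I_\kappa=I$. For $3<\kappa<\infty$, let $\gamma=(\kappa-1)/(\kappa-3)$ and put $I_\kappa(x)=I(x)$ when $x\le2\sqrt\gamma$. When $x>2\sqrt\gamma$, put
$$
I_\kappa(x)=\min\Big\{I(x),\ \frac{\theta^2-\vartheta^2}4-\frac12\log\frac{\sqrt\gamma\,\theta}{\vartheta}\Big\},\qquad \vartheta=\theta(x/\sqrt\gamma).\tag{2}
$$
In all cases $I_\kappa(x)\sim x^2/\{2\max(2,\kappa-1)\}$ as $x\to\infty$.

### 2.2 Deviations at speed $n$

Consider the condition
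$$
(C_t):\qquad
\begin{cases}
\mathbb E\exp(h|\xi|^{3-t})<\infty\ \text{ for every }h>0,&1<t<3,\\
\mathbb E\xi^4<\infty,&t\ge3.
\end{cases}
$$

**Theorem 2.3.** *Under Assumptions 2.1–2.2, the following hold for every $x>2$.*

*(i) Under $(C_t)$, $n^{-1}\log\mathbb P(\lambda_1(\mathbf B_n)\ge x)\to-I_\kappa(x)$.*

*(ii) If $1<t<3$ and $\mathbb E\exp(h|\xi|^{3-t})=\infty$ for some $h>0$, then*
$$\limsup_n n^{-1}\log\mathbb P(\lambda_1(\mathbf B_n)\ge x)\ge-Ch\,\theta(x),$$
*where $C$ depends only on the constants in Assumption 2.2. If $t\ge3$ and $\kappa=\infty$, the limit is $0$.*

*(iii) If $\kappa<\infty$, then $n^{-1}\log\mathbb P(\lambda_{\min}(\mathbf B_n)\le-x)\to-I_\kappa(x)$ for every $t>1$.*

**Remark 1.** Since $\theta(x)$ grows linearly and $I_\kappa(x)$ quadratically, $(C_t)$ is necessary for the limit in (i) to hold for all $x$. By (iii), the two edges can behave differently. For $\kappa>3$, the rate is the GOE rate near $2$ and is smaller for large $x$. Cook, Ducatez and Guionnet (2023) found a transition of this kind for Wigner matrices.

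### 2.3 Slower deviations when $t<3$

For $0\le a<2$, define
$$
c_a=\inf_{w>0}\frac{w^a(1+w^2)}{w^2}=\Big(\frac a2\Big)^{-a/2}\Big(1-\frac a2\Big)^{-(1-a/2)},\qquad c_0=1.
$$

**Theorem 2.4.** *Suppose Assumptions 2.1–2.2 hold with $1<t<3$. Suppose that $\psi(y)=-\log\mathbb P(|\xi|>y)$ is regularly varying with index $a\in[0,3-t)$, and that $\liminf_{y\to\infty}\psi(y)/\log y>t+1$. Then, for every $x>2$,*
$$
\log\mathbb P(\lambda_1(\mathbf B_n)\ge x)\sim-c_a\,\theta(x)\sqrt{\frac pn}\,\Big\{\psi(\sqrt n)-\frac12\log(np)\Big\}.
$$
*The upper bound also holds if $\psi$ is any function with these two properties such that $\mathbb P(|\xi|>y)\le e^{-\psi(y)}$ for large $y$.*

**Corollary 2.5.** *Suppose Assumptions 2.1–2.2 hold with $1<t<3$, and $\mathbb E|\xi|^\alpha<\infty$ for some $\alpha>t+1$. Then, for every $x>2$,*
$$
\limsup_n\frac{\log\mathbb P(\lambda_1(\mathbf B_n)\ge x)}{\sqrt{p/n}\,\log n}\le-\frac{\alpha-t-1}2\,\theta(x).
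$$
*Equality holds, with a limit, whenever $\mathbb P(|\xi|>y)\sim Cy^{-\alpha}(\log y)^{-2}$. Such a law has a finite moment of order $\alpha$.*

**Remark 2.** For untruncated data with $\mathbb E|\xi|^{2t+2}<\infty$ and $1<t<3$, the optimal form of (1) is therefore
$$\exp\Big\{-\Big(\frac{t+1}2\,\theta(x)+o(1)\Big)\sqrt{p/n}\,\log n\Big\}.$$
Truncation as in (1) does not guarantee exponential decay either; see the end of Section 4.3. On the other hand, Theorem 2.3 and Corollary 2.5 give (1) for every $t>1$ under four moments.

### 2.4 Infinite fourth moment

Let $\tau_n=\mathbb E\sum_{i=1}^nr_{1i}^4$, where $r_{1i}$ are the coordinates of $\mathbf r_1$.

**Theorem 2.6.** *Suppose Assumptions 2.1–2.2 hold, $\kappa=\infty$ and $p\tau_n^2/n\to\infty$. Then, for every $x>2$,*
$$
\log\mathbb P(\lambda_1(\mathbf B_n)\ge x)\sim-\frac{\theta(x)^2}{2\tau_n}.
$$
*When $\kappa=\infty$, the condition on $\tau_n$ holds for all $t\ge3$. It also holds if $\mathbb P(|\xi|>y)$ is regularly varying with index $-\alpha$, where $2<\alpha<\min(4,t+1)$. In that case*
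$$
\tau_n\sim\Gamma(1+\alpha/2)\,\Gamma(2-\alpha/2)\,n\,\mathbb P(|\xi|>\sqrt n).\tag{3}
$$

**Remark 3.** We do not find the exact rate on the line $\alpha=t+1<4$, or on the line $a=3-t$ when $(C_t)$ fails. The case $t=1$ is not treated.

## 3. Application to a hypothesis test

Consider the test that rejects independence when $\lambda_1(\mathbf B_n)\ge x$, with $x>2$ fixed. Section 2 gives the logarithmic asymptotics of its size. The first three populations below are those simulated by Jiang, Zhu and Li (2025). A power tail means $\mathbb P(|\xi|>y)\sim Cy^{-\alpha}$.

| Population | Range | Equivalent of $-\log(\text{size})$ |
|---|---|---|
| Normal | $t>1$ | $nI(x)$ |
| Exponential | $1<t<2$ | $2\theta\sqrt p$ |
| Exponential | $t>2$ | $nI_9(x)$ |
| Poisson(1) | $1<t<2$ | $\theta\sqrt p\log n$ |
| Poisson(1) | $t\ge2$ | $nI_4(x)$ |
| Power tail | $t\ge3$, $\alpha>4$ | $nI_\kappa(x)$ |
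| Power tail | $1<t<3$, $\alpha>t+1$ | $\frac12(\alpha-t-1)\theta\sqrt{p/n}\log n$ |
| Power tail | $2<\alpha<\min(4,t+1)$ | $\theta^2n^{\alpha/2-1}/\{2C\,\Gamma(1+\frac\alpha2)\Gamma(2-\frac\alpha2)\}$ |

## 4. Proofs

### 4.1 Notations and supporting lemmas

Put $\epsilon=\sqrt{N/p}\asymp n^{-(t-1)/2}$, so that $p\epsilon^2=N$. Matrices are regarded as operators on $V=\mathbf 1^\perp$. This does not change the extreme eigenvalues of $\mathbf B_n$, because $\operatorname{tr}\mathbf B_n=0$.

The letter $v$ denotes a unit vector of $V$, and $v_0=\Phi e_1/\|\Phi e_1\|$. A generic standardized row is $\boldsymbol\xi=(\xi_1,\dots,\xi_n)$. The constants $C,c>0$ may change from line to line, and inequalities are for large $n$. An event is *negligible at speed $s$* if its probability is eventually below $e^{-As}$ for every $A$. Standard facts on regular variation are from Bingham, Goldie and Teugels (1987).

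**Lemma 4.1.** *Let $\mathbf r$ be the normalization of $\boldsymbol\xi$.*

*(a) Outside an event of probability $e^{-cn}$, $\langle\mathbf r,v\rangle^2\le4\langle\boldsymbol\xi,v\rangle^2/n$ for all $v$.*

*(b) We have $n\tau_n\to\kappa$. If $\mathbb E|\xi|^\alpha<\infty$ with $2<\alpha\le4$, then $\tau_n\le Cn^{1-\alpha/2}$. If $\kappa<\infty$, the variables $n^2\langle\mathbf r,v\rangle^4$ are uniformly integrable over $n$ and $v$.*

*(c) For fixed $w>0$ and $u<w^2/(1+w^2)$, $\mathbb P(\langle\mathbf r,v_0\rangle^2\ge u)\ge\frac12\mathbb P(|\xi|>w\sqrt n)$.*

*(d) Formula (3) holds for regularly varying tails with $2<\alpha<4$.*

Let $\mathbf W$ be a GOE matrix on $V$ with off-diagonal variance $1/N$. For $d\ge0$ and $x>2$, define
$$
\mathcal I(d,x)=\begin{cases}
I(x),&d\le1/\theta,\\
\frac14(\theta-d)^2-\frac12\{d/\theta-1-\log(d/\theta)\},&1/\theta\le d\le\theta,\\
0,&d\ge\theta.
\end{cases}
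$$
This function is continuous. On the middle range, $\partial_d\mathcal I=(d+1/d-x)/2$. Hence $\mathcal I(d,x)>0$ for $d<\theta$.

**Lemma 4.2.** *Let $\mathbf M_n$ be deterministic and symmetric, with $\lambda_1(\mathbf M_n)\le d$ and $\|\mathbf M_n\|_F^2=o(n)$. Then*
$$\limsup_n n^{-1}\log\mathbb P(\lambda_1(\mathbf W+\mathbf M_n)\ge x)\le-\mathcal I(d,x).$$
*For $\mathbf M_n=d\,vv^\top$, the limit exists and equality holds. If $d>1$, then $\lambda_1(\mathbf W+d\,vv^\top)\to d+1/d$ in probability.*

In the next two lemmas, $\mathbf r$ is any random unit vector of $V$ with exchangeable coordinates and $\tau:=\mathbb E\sum_ir_i^4\le n^{-c}$. Then $\mathbb E\mathbf r\mathbf r^\top=\Phi/N$ and $\tau\ge1/n$. Let $\mathbf G$ be the centered Gaussian matrix with the covariance of $\sqrt N(\mathbf r\mathbf r^\top-\Phi/N)$.

**Lemma 4.3.** *(a) For symmetric $\mathbf A$, $\operatorname{Var}\operatorname{tr}(\mathbf A\mathbf G)\le C\tau\|\mathbf A\|_F^2$. Also $\mathbb E\langle\mathbf r,v\rangle^4\le C\tau/n$ and $\mathbb Ee^{c\|\mathbf G\|^2}\le C$. There is a coupling such that $\mathbb P(\|\varrho_n\mathbf G-\mathbf W\|>\eta)\le e^{-c_\eta/\tau}$ for every $\eta>0$ and every sequence $\varrho_n\to1$.*

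*(b) If $n\tau\to\kappa<\infty$, then $n^{-1}\log\mathbb P(\lambda_1(\mathbf G)\ge x)\to-I_\kappa(x)$ for $x>2$.*

*(c) If $n\tau\to\infty$, then $\tau\log\mathbb P(\lambda_1(\mathbf G)\ge x)\to-\theta(x)^2/2$ for $x>2$.*

**Lemma 4.4.** *Let $\omega(y)=y^3/(1+y)$ and $\sigma\in\{1,-1\}$. Let $s=s_n\ge1$ satisfy $s\tau=O(1)$. Suppose that*
$$
p\sup_v\mathbb E\Big[\omega\big(s\epsilon\langle\mathbf r,v\rangle^2\big)\,e^{Ks\epsilon\langle\mathbf r,v\rangle^2}\Big]=o(s)\tag{4}
$$
*for every $K\ge0$ if $\sigma=1$, and for $K=0$ if $\sigma=-1$. For deterministic symmetric $\mathbf M$, $m\le p$, and i.i.d. copies $\mathbf r_k$ of $\mathbf r$, put*
$$
\Lambda=\lambda_1\Big(\mathbf M+\sigma\epsilon\sum_{k\le m}(\mathbf r_k\mathbf r_k^\top-\Phi/N)\Big),\qquad
\Lambda'=\lambda_1\big(\mathbf M+\sqrt{m/p}\,\mathbf G\big).
$$
*Then, for fixed $x$ and $\eta,A>0$, uniformly in $\mathbf M$ and $m$,*
$$
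\mathbb P(\Lambda\ge x+\eta)\le e^{o(s)}\{\mathbb P(\Lambda'\ge x)+e^{-As}\}.
$$
*The same holds with $\Lambda$ and $\Lambda'$ interchanged. Condition (4) holds whenever $s\epsilon\to0$.*

**Lemma 4.5.** *Fix $u\in(0,1]$. Suppose that $0<\pi_n\le\mathbb P(\langle\mathbf r_1,v_0\rangle^2\ge u)$ and $p\epsilon\pi_n\to0$ along some sequence of $n$. Along that sequence, for $x>2$,*
$$
\log\mathbb P(\lambda_1(\mathbf B_n)\ge x)\ge-(1+o(1))\frac{\theta(x)}{u\epsilon}\log\frac1{p\epsilon\pi_n}.
$$

These lemmas are proved in Sections 4.5–4.9.

### 4.2 Proof of Theorem 2.3

By Lemmas 4.1(b), 4.3(b) and 4.4 and the continuity of $I_\kappa$, parts (i) and (iii) follow once we verify (4) with $s=n$. Put $Y=n\langle\mathbf r,v\rangle^2\le n$.

If $\kappa<\infty$, uniform integrability gives
$$
p\,\mathbb E\omega(\epsilon Y)\le N\,\mathbb E[Y^2\min(1,\epsilon Y)]=o(n),
$$
uniformly in $v$. This proves (iii). It also proves (i) for $t\ge3$, where $\epsilon Y\le n\epsilon\le C$.

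Now let $1<t<3$, $a=3-t$ and $X=\langle\boldsymbol\xi,v\rangle$. For even $k$, symmetrize $X$, expand its $k$th power, and compare each even moment of $\xi$ with a Gaussian moment. This gives
$$
\|X\|_k\le C\sqrt k\max_{2\le j\le k}\frac{\|\xi\|_j}{\sqrt j}.
$$
Condition $(C_t)$ is equivalent to $\|\xi\|_j=o(j^{1/a})$. Since $a<2$, we get $\sup_{n,v}\|X\|_k=o(k^{1/a})$. Thus $\sup_{n,v}\mathbb Ee^{h|X|^a}<\infty$ for every $h$.

Outside the event in Lemma 4.1(a),
$$
\epsilon Y\le\epsilon\min(n,4X^2)\le C\epsilon n^{1-a/2}|X|^a\le C|X|^a.
$$
The left side of (4) is therefore at most
$$
Cp\epsilon^3\sup_v\mathbb E\big[X^6e^{CK|X|^a}\big]+pn^2e^{Kn\epsilon-cn}=o(n).
$$
This proves (i).

For (ii), let $t<3$ and $\mathbb Ee^{h|\xi|^a}=\infty$. Then $\mathbb P(|\xi|>y_j)\ge e^{-2hy_j^a}$ along some sequence $y_j\to\infty$. Take $n=\lfloor y_j^2\rfloor$. By Lemma 4.1(c) with $w=1$, Lemma 4.5 applies with $u=1/3$ and $\pi_n=e^{-3hn^{a/2}}$. The bound follows because $n^{a/2}/\epsilon\asymp n$. For $t\ge3$ and $\kappa=\infty$, use Theorem 2.6 and $n\tau_n\to\infty$. ∎

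### 4.3 Proof of Theorem 2.4 and Corollary 2.5

Put $\psi_n=\psi(\sqrt n)$, $L=\psi_n-\frac12\log(np)$ and $s=L/\epsilon$. The assumptions give $L\asymp\psi_n$, $L\ge c\log n$ and $L=n^{a/2+o(1)}$. If $a>0$, then $L\sim\psi_n$. We also have
$$
s\tau_n\le n^{-c_1}\qquad\text{for some }c_1>0.\tag{5}
$$
To see this, apply Lemma 4.1(b) with $\alpha=4$ if $a>0$, and with $\alpha$ slightly above $t+1$ if $a=0$. In particular, $s=o(n)$.

For the lower bound, fix $w>0$ and take $\pi_n=\frac12e^{-\psi(w\sqrt n)}$. Then $-\log(p\epsilon\pi_n)\sim w^aL$. Apply Lemmas 4.1(c) and 4.5, let $u\uparrow w^2/(1+w^2)$, and optimize over $w$.

The upper bound takes four steps. Fix $0<\ell<c_a$, and write $q=\langle\mathbf r,v\rangle^2$.

**Step 1. Truncation.** Choose $\delta_n\to0$, with $\delta_n\ge1/\log n$, so slowly that
$$
\psi(z\sqrt n)=(1+o(1))z^a\psi_n\qquad\text{uniformly for }\delta_n\le z\le1/\delta_n.\tag{6}
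$$
Any larger sequence tending to zero has the same properties. Put $b=\delta_n\sqrt n$ and $\mu=\psi(b)/(4b^2)$. Then $\mu\to0$ and $n\mu/L\to\infty$.

Potter's bound gives $\psi(y)\ge2\mu y^2$ for $y_0\le y\le b$, with $y_0$ fixed. Integrating the tail gives $\mathbb E\exp(\mu\xi^2\mathbb 1_{|\xi|\le b})\le C$. Thus $\xi\mathbb 1_{|\xi|\le b}$ has sub-Gaussian norm $O(\mu^{-1/2})$, and so does $\xi$ conditioned on $|\xi|\le b$. Let $\mathbf z$ have i.i.d. coordinates with either law. Then, for every unit $e\in\mathbb R^n$,
$$
\mathbb E\exp\{c\mu\langle\mathbf z-\mathbb E\mathbf z,e\rangle^2\}\le2.\tag{7}
$$
The centering has no effect when $e\in V$.

Call a row *heavy* if $\max_i|\xi_i|>b$, and *light* otherwise. The probability $\pi$ of being heavy is at most $ne^{-\psi(b)}$. If $a=0$, this gives $\pi/\epsilon\le e^{-L+o(L)}$. If $a>0$, then $\psi(b)\ge n^{a/3}$. In both cases $\pi/\epsilon\le n^{-c}$.

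**Step 2. One heavy row.** We show that, for a suitable $\delta_n$,
$$
\sup_v\mathbb E\big[(e^{\ell Lq}-1)\mathbb 1_{\rm heavy}\big]=o(s/p).\tag{8}
$$

Suppose first that $a=0$. Exchangeability gives $\mathbb E[q\mathbb 1_{\rm heavy}]=\pi/N$. Since $e^{\ell Lq}-1\le e^{\ell L}q$, the left side of (8), multiplied by $p$, is at most
$$e^{\ell L}\pi/\epsilon^2\le\epsilon^{-1}e^{(\ell-1+o(1))L}=o(s).$$

Suppose now that $a>0$. We first prove that, for fixed $u\in(0,1)$,
$$
\sup_v\mathbb P(q\ge u)\le\exp\{-(c_au-o(1))L\}.\tag{9}
$$
Write $\boldsymbol\xi=\boldsymbol\xi'+\boldsymbol\xi''$, where $\xi_i'=\xi_i\mathbb 1_{|\xi_i|\le b}$, and put $\zeta=\|\boldsymbol\xi''\|/\sqrt n$. Fix a small $\eta>0$. Outside an event negligible at speed $L$, uniformly in $v$, we have
$$
|\langle\boldsymbol\xi',v\rangle|\le\eta\sqrt n,\qquad\Big|\sum_i\xi_i'\Big|\le\eta n,\qquad\|\boldsymbol\xi'\|^2\ge(1-\eta)n,\qquad\#\{i:\xi_i''\ne0\}\le\eta^2n.
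$$
The first two bounds follow from (7). The last two fail with probability at most $e^{-cn}$, by Chernoff's bound. When all four hold,
$$
q\le\frac{(\zeta+\eta)^2}{1-\eta+\zeta^2-\eta^2(1+\zeta)^2}.
$$
Fix $w$ with $w^2/(1+w^2)<u$. For small $\eta$, the inequality $q\ge u$ then forces $\zeta>w$.

Put $U_i=\min(\xi_i^2,w^2n)\mathbb 1_{|\xi_i|>b}$ and $\nu=(1-\eta)w^{a-2}\psi_n/n$. By (6), $\nu y^2\le(1-\eta/2)\psi(y)$ on $[b,w\sqrt n]$. Hence
$$
\mathbb Ee^{\nu U_1}\le1+e^{\nu b^2-\psi(b)}+\int_b^{w\sqrt n}2\nu y\,e^{\nu y^2-\psi(y)}\,dy\le1+CLe^{-\eta\psi(b)/3}\le1+\frac1n.
$$
Since $\zeta>w$ implies $\sum_iU_i\ge w^2n$, we get $\mathbb P(\zeta>w)\le\exp\{1-(1-\eta)w^a\psi_n\}$. Now use $w^a\ge c_aw^2/(1+w^2)$. Letting $\eta\downarrow0$ and then $w^2/(1+w^2)\uparrow u$ proves (9).

Fix $u_0\in(0,1)$ and divide $[u_0,1]$ into finitely many intervals $[u_j,u_{j+1}]$ with $\ell u_{j+1}<c_au_j$. By (9),
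$$\sup_v\mathbb E[e^{\ell Lq};q\ge u_0]\le e^{-cL}\le1/p.$$
This statement does not involve $\delta_n$. The bound $1/p$ therefore persists with $u_0$ replaced by some sequence $u_n^*\to0$. Enlarge $\delta_n$ so that $\delta_n^a/u_n^*\to\infty$. Then
$$\mathbb E[e^{\ell Lq};\,q<u_n^*,\ \text{heavy}]\le n\exp\{\ell Lu_n^*-\psi(b)\}\le1/p.$$
This proves (8).

**Step 3. The sum of the heavy rows.** Let $J$ be the number of heavy rows and $\mathbf H=\epsilon\sum_{k\ \rm heavy}\mathbf r_k\mathbf r_k^\top$. Choose $c_2>0$ so small that $\mathbb EJ\le n^{1-c_2}/\epsilon$ and $L=o(n^{1-c_2})$. By Chernoff's bound, the event that $\operatorname{tr}\mathbf H=\epsilon J$ exceeds $6n^{1-c_2}$ is negligible at speed $s$.

To bound $\|\mathbf H\|$, we use the smoothed maximum $F$ of Section 4.8. It satisfies $F\ge\lambda_1$ and $F(0)=o(1)$. By (13) there,
$$F(\mathbf M+\epsilon\mathbf r\mathbf r^\top)\le F(\mathbf M)+(1+o(1))\epsilon\,\mathbf r^\top\rho\,\mathbf r,$$
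where $\rho\succeq0$ has trace one and depends only on $\mathbf M$. By convexity, (8) also holds with $q=\mathbf r^\top\rho\,\mathbf r$. Adding the rows one at a time gives, for $0<\ell'<\ell$,
$$\mathbb Ee^{\ell'sF(\mathbf H)}\le e^{\ell'sF(0)}\{1+o(s/p)\}^p=e^{o(s)}.$$
Consequently,
$$
\mathbb P(\|\mathbf H\|>d)\le e^{-\ell'ds+o(s)}.\tag{10}
$$

**Step 4. The light rows.** Condition on the indices and values of the heavy rows. The other rows are i.i.d. and exchangeable, with $\tau\le2\tau_n$.

For a light row put $y=s\epsilon q=Lq$. Recall that $L=o(n)$ and $L=o(n\mu)$. Lemma 4.1(a) and (7) then give $\sup_v\mathbb Ee^{Ky}\le3$ for every fixed $K$ and large $n$. Hence $\mathbb E[e^{Ky};e^{Ky}>n^{c_1/2}]$ decays faster than any power of $n$. By Lemma 4.3(a) and (5),
$$
p\,\mathbb E[\omega(y)e^{Ky}]\le pn^{c_1/2}\,\mathbb Ey^2+o(1)\le Cn^{c_1/2}s^2\tau_n+o(1)=o(s).
$$
So (4) holds for the light rows.

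Fix $0<d<\theta(x)$, and then $\eta>0$ with $x-2\eta>2$ and $d<\theta(x-2\eta)$. Suppose that $\|\mathbf H\|\le d$ and $\operatorname{tr}\mathbf H\le6n^{1-c_2}$. Then $J=o(p)$ and $\|\mathbf H\|_F^2=o(n)$. Moreover,
$$\mathbf B_n\preceq\mathbf H+\epsilon\sum_{k\ \rm light}(\mathbf r_k\mathbf r_k^\top-\Phi/N).$$
Apply Lemmas 4.4, 4.3(a) and 4.2 in turn. For every $A$, the conditional probability of $\lambda_1(\mathbf B_n)\ge x$ is at most
$$e^{o(s)}\big(e^{-cn}+e^{-c/\tau_n}+e^{-As}\big).$$
By (5), this is negligible at speed $s$. Thus (10) is the only contribution. Letting $\ell',\ell\uparrow c_a$ and $d\uparrow\theta(x)$ proves the theorem.

For Corollary 2.5, use $\psi(y)=\alpha\log y$ in the upper bound. For the stated example, $-\log\mathbb P(|\xi|>y)\sim\alpha\log y$, so the theorem gives equality. ∎

*Truncated entries.* Take a symmetric version of this example with $\alpha=2t+2$, and truncate it at $(np)^{1/(2t+2)}/\log n\asymp\sqrt n/\log n$. By (11) below, $\langle\mathbf r,v_0\rangle^2\ge c/\log^2n$ with probability at least $n^{-C}$. Impose this on the first $\lceil K\epsilon^{-1}\log^2n\rceil$ rows. They contribute at least $cK-o(1)$ to $v_0^\top\mathbf B_nv_0$. The other rows contribute a centered variable with variance at most $1$. Taking $K$ large gives
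$$\mathbb P(\lambda_1(\mathbf B_n)\ge x)\ge\exp(-C_x\sqrt{p/n}\,\log^3n),$$
which is $e^{-o(n)}$ for $t<3$.

### 4.4 Proof of Theorem 2.6

Take $s=1/\tau_n$. The hypothesis says that $s\epsilon\to0$, so Lemma 4.4 applies. Since $n\tau_n\to\infty$, Lemma 4.3(c) gives the rate.

For $t\ge3$, we have $p\tau_n^2/n\ge c(n\tau_n)^2\to\infty$. For regularly varying tails, Lemma 4.1(d) gives (3), and $p\tau_n^2/n=n^{t+1-\alpha+o(1)}\to\infty$. ∎

### 4.5 Proof of Lemma 4.1

We have $\|\Phi\boldsymbol\xi\|^2\ge\sum_{j\le n/2}(\xi_{2j-1}-\xi_{2j})^2/2$. The summands are i.i.d. and nonnegative with mean one. Chernoff's bound gives $\mathbb P(\|\Phi\boldsymbol\xi\|^2<n/4)\le e^{-cn}$, which proves (a).

Outside this event, $r_1^4\le C\min(1,\xi_1^4/n^2)+C\bar\xi^2/n$, where $\bar\xi$ is the row mean. Taking expectations gives the bound on $\tau_n$.

Let $\kappa<\infty$. Split $\xi$ into a bounded centered variable and a centered variable with small $L^4$ norm. Then $\langle\boldsymbol\xi,v\rangle$ is the sum of a uniformly sub-Gaussian variable and a variable with uniformly small $L^4$ norm. Together with (a), this gives uniform integrability. Since $\sqrt n\,r_1\to\xi_1$ almost surely, we obtain $n\tau_n\to\kappa$. For $\kappa=\infty$, this limit follows from Fatou's lemma. This proves (b).

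Let $\bar\xi'$ be the mean of $\xi_2,\dots,\xi_n$, and let $S=\sum_{i\ge2}(\xi_i-\bar\xi')^2$. For a nonconstant row,
$$
\langle\mathbf r,v_0\rangle^2=\frac nN r_1^2=\frac{z^2}{z^2+S},\qquad z^2=\frac Nn(\xi_1-\bar\xi')^2.\tag{11}
$$
The pair $(\bar\xi',S/n)$ is independent of $\xi_1$ and tends to $(0,1)$ almost surely. This gives (c).

For (d), put $P_n=\mathbb P(|\xi|>\sqrt n)$. Regular variation and Karamata's theorem give, almost surely,
$$
P_n^{-1}\,\mathbb E[r_1^4\mid\bar\xi',S]\to\int_0^\infty\Big(\frac y{1+y}\Big)^2\frac\alpha2\,y^{-\alpha/2-1}\,dy=\Gamma(1+\tfrac\alpha2)\,\Gamma(2-\tfrac\alpha2).
$$
On $\{S\ge n/4\}$, the left side is at most $C+C(\bar\xi')^2/(nP_n)$, and the second term has mean $o(1)$. The complementary event is exponentially rare. We may therefore take expectations. ∎

### 4.6 Proof of Lemma 4.2

We use the following theorem of Maïda (2007), written in terms of the spherical integral limit of Guionnet and Maïda (2005, Theorem 6). For $d\ge0$, $\lambda_1(\mathbf W+d\,vv^\top)$ satisfies a large deviation principle with speed $N$ and a good rate function. The rate is infinite on $(-\infty,2)$. For $x\ge2$ it equals $I(x)+d^2/4-\mathcal J(d,x)$, where
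$$
\mathcal J(d,x)=\begin{cases}d^2/4,&d\le1/\theta,\\
\frac12\big\{dx-1-\log d-\int\log(x-y)\,\sigma_{\rm sc}(dy)\big\},&d\ge1/\theta,\end{cases}
$$
and $\sigma_{\rm sc}$ is the semicircle law.

The integral equals $\log\theta+1/(2\theta^2)$. So for $d\ge1/\theta$, the rate is the middle expression in the definition of $\mathcal I$. Its derivative in $\theta$ is $(\theta-d)(1-\theta^{-2})/2$. Minimizing over $[x,\infty)$ gives the rank-one limit. For $d>1$, the unique zero of the rate is $d+1/d$, which gives convergence in probability.

For general $\mathbf M_n$, fix $\eta\in(0,1)$. There is a nonzero projection $\mathbf P$ of rank $o(n)$ with $\mathbf M_n\preceq d\mathbf P+\eta\Phi$. Also,
$$\lambda_1(\mathbf W+d\mathbf P)=\max_{v\in\operatorname{ran}\mathbf P}\lambda_1(\mathbf W+d\,vv^\top).$$
Restricting $v$ to an $\eta$-net costs at most $2d\eta$, and the net has $e^{o(n)}$ points. Apply a union bound and let $\eta\downarrow0$. ∎

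### 4.7 Proof of Lemma 4.3

**Step 1. The covariance.** A symmetric matrix that annihilates $\mathbf 1$ is determined by its off-diagonal entries. Under permutations of coordinates, these matrices therefore form the permutation representation on unordered pairs. For $n\ge4$, it has three inequivalent irreducible components:

- $\mathbb R\Phi$;
- $\mathcal S_1=\{\Phi\operatorname{diag}(\mathbf u)\Phi:\mathbf u\perp\mathbf 1\}$, of dimension $N$;
- $\mathcal S_2$, the matrices with zero diagonal, of dimension $n(n-3)/2$.

By Schur's lemma, the covariance operator of $\mathbf G$ acts on them by scalars $0,\mu_1,\mu_2$.

For $\mathbf A=\Phi\operatorname{diag}(\mathbf u)\Phi\in\mathcal S_1$, we have $\|\mathbf A\|_F^2=(1-2/n)\|\mathbf u\|^2$ and
$$\operatorname{Var}(\mathbf r^\top\mathbf A\mathbf r)=\|\mathbf u\|^2(\mathbb Er_1^4-\mathbb Er_1^2r_2^2)=\|\mathbf u\|^2\,\frac{n\tau-1}{nN}.$$
Also $\mathbb E\|\mathbf G\|_F^2=n-2$. Hence
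$$
\mu_1=\frac{n\tau-1}{n-2},\qquad\mu_2=\frac{2(n-2-N\mu_1)}{n(n-3)}=\frac{2+o(1)}n.
$$
Both are $O(\tau)$, which gives the first two bounds in (a).

Let $\mathbf D$ be diagonal with i.i.d. $N(0,\varsigma^2)$ entries, where
$$\varsigma^2=\frac{n|\mu_1-\mu_2|}{n-2}=\Big|\tau-\frac3n\Big|+o(\tau).$$
The covariance of $\Phi\mathbf D\Phi$ is $|\mu_1-\mu_2|$ on $\mathcal S_1$ and zero on $\mathcal S_2$. That of $\mathbf W$ is $2/N$ on every component. We can therefore arrange that
$$
\mathbf G=\mathbf W\pm\Phi\mathbf D\Phi+\mathbf E,\tag{12}
$$
with the sign of $\mu_1-\mu_2$. With the plus sign, $\mathbf D$ is independent of $\mathbf W$. With the minus sign, $\mathbf D$ is independent of $\mathbf G$.

Here $\mathbf E=(\sqrt{N\mu_2/2}-1)\mathbf W+\chi\Phi$, where the trace correction $\chi$ is centered Gaussian with variance $O(\tau/n)$. Since $\mathbb P(\|\mathbf W\|>K)\le e^{-cK^2n}$ for $K\ge3$, the event $\|\mathbf E\|>\eta$ is negligible at speed $1/\tau$. The rest of (a) follows from (12) and $\mathbb P(\|\mathbf D\|>y)\le2ne^{-cy^2/\tau}$. A chi-square bound also shows that the event $\|\mathbf D\|_F^2>n\sqrt\tau$ is negligible at speed $n$.

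**Step 2. The case $\kappa\le3$.** If $\kappa=3$, then $n\varsigma^2\to0$. The event $\|\mathbf D\|>\eta$ is negligible at speed $n$, so $\mathbf G$ has the GOE rate.

If $\kappa<3$, then (12) holds with the minus sign. Given $\mathbf G$, the quadratic form of $\mathbf D$ at its top eigenvector is symmetric. Hence
$$\mathbb P(\lambda_1(\mathbf G)\ge x)\le2\,\mathbb P(\lambda_1(\mathbf W+\mathbf E)\ge x).$$
Conversely, the top eigenvector $v$ of $\mathbf W$ is uniform and independent of $\lambda_1(\mathbf W)$. It satisfies $\sum_iv_i^4\le6/n$ with probability at least $1/2$. If also $\|\mathbf D\|_F^2\le n\sqrt\tau$, then $|v^\top\mathbf Dv|\le\sqrt6\,\tau^{1/4}=o(1)$. Evaluating (12) at $v$ gives the matching lower bound.

**Step 3. The remaining cases.** Now (12) holds with the plus sign. Put $d_*=\max(0,\max_iD_{ii})$, so that $\lambda_1(\Phi\mathbf D\Phi)\le d_*$. For $d>0$,
$$\log\mathbb P(d_*\ge d)\sim-d^2/(2\varsigma^2).$$
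The event $\{D_{11}\ge d,\ \min_{i\ge2}D_{ii}\ge-\eta\}$ has the same logarithmic asymptotics. On it, $\Phi\mathbf D\Phi\succeq(N/n)d\,v_0v_0^\top-\eta\Phi$.

Let $3<\kappa<\infty$. For the upper bound, divide the range $[0,\theta]$ of $d_*$ into short intervals and apply Lemma 4.2 conditionally on $\mathbf D$. For the lower bound, use the event just described. The two bounds give the rate
$$
\min_{d\ge0}\Big\{\frac{d^2}{2(\kappa-3)}+\mathcal I(d,x)\Big\},
$$
which is continuous in $x$. The function in braces increases on $[0,1/\theta]$ and on $[\theta,\infty)$. In between, its derivative is $(\gamma d+1/d-x)/2$. Its only local minima are thus $d=0$ and, when $x>2\sqrt\gamma$, $d=\vartheta/\sqrt\gamma$. Substitution gives (2), and (b) follows.

If $n\tau\to\infty$, then $\varsigma^2\sim\tau$. On $\{d_*\le d,\ \|\mathbf D\|_F^2\le n\sqrt\tau\}$ with $d<\theta$, Lemma 4.2 gives conditional probability at most $e^{-cn}$. This is negligible at speed $1/\tau$. For $d>\theta$ and small $\eta$, the event described above gives conditional probability tending to one. Letting $d\to\theta$ proves (c). ∎

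### 4.8 Proof of Lemma 4.4

We use Lindeberg's replacement method with a smoothed maximum, a combination found in Chatterjee (2005). Tropp (2026) applies the replacement method to trace exponentials.

Put $\beta=\log^2n$ and
$$F(\mathbf M)=\beta^{-1}\log\operatorname{tr}e^{\beta\mathbf M},\qquad\rho=e^{\beta\mathbf M}/\operatorname{tr}e^{\beta\mathbf M}.$$
The function $F$ is convex and increasing, its gradient is $\rho$, and $0\le F-\lambda_1\le1/\log n$. Let $g$ be smooth and nondecreasing, with $g=-A$ on $(-\infty,x+\eta/2]$ and $g=0$ on $[x+\eta,\infty)$. Then $\Psi=\exp(s\,g\circ F)$ satisfies
$$\mathbb 1_{\lambda_1\ge x+\eta}\le\Psi\le\mathbb 1_{\lambda_1\ge x}+e^{-As}.$$

Let $\mathbf Z=\sigma\epsilon(\mathbf r\mathbf r^\top-\Phi/N)$ and $\mathbf Z'=p^{-1/2}\mathbf G$. It suffices to prove that, uniformly in $\mathbf M$,
$$\mathbb E\Psi(\mathbf M+\mathbf Z)=\{1+o(s/p)\}\,\mathbb E\Psi(\mathbf M+\mathbf Z').$$
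Indeed, $m\le p$ successive replacements then cost a factor $e^{o(s)}$.

By convexity, $F(\mathbf M+\mathbf Z')\ge F(\mathbf M)$ with probability at least $1/2$. Hence $\mathbb E\Psi(\mathbf M+\mathbf Z')\ge\Psi(\mathbf M)/2$. The second-order Taylor polynomials at $\mathbf M$ have equal expectations, because $\mathbf Z$ and $\mathbf Z'$ have the same mean and covariance. It remains to show that each remainder, divided by $\Psi(\mathbf M)$, has expected absolute value $o(s/p)$. Note that $s=O(n)$ and $\beta^2\epsilon\to0$.

**Step 1. The rank-one remainder.** For $0\le u\le1$, let $\mathbf A_u=\beta(\mathbf M+\sigma u\epsilon\,\mathbf r\mathbf r^\top)$ and $T(u)=\operatorname{tr}e^{\mathbf A_u}$. By Duhamel's formula, $|T^{(j)}(u)|$ equals $(\beta\epsilon)^j$ times an average of products
$$\prod_{i=1}^j\mathbf r^\top e^{t_i\mathbf A_u}\mathbf r,\qquad t_i\ge0,\quad\sum_it_i=1.$$
Jensen's inequality bounds each product by $\mathbf r^\top e^{\mathbf A_u}\mathbf r$. Thus $|T^{(j)}|\le(\beta\epsilon)^{j-1}|T'|$ and $|T'|\le\beta\epsilon T$.

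Put $q=\mathbf r^\top\rho\,\mathbf r$. Gronwall's inequality gives $|T'(u)|\le\beta\epsilon e^{\beta\epsilon}qT(0)$ and $T(u)\ge e^{-\beta\epsilon}T(0)$. In particular,
$$
F(\mathbf M+\epsilon\mathbf r\mathbf r^\top)\le F(\mathbf M)+\epsilon e^{\beta\epsilon}q.\tag{13}
$$
Let $f(u)=s\,g(F(\mathbf M+u\mathbf Z))$ and $y=s\epsilon(q+1/N)$. The chain rule gives $|f^{(j)}|\le C(\beta\epsilon)^{j-1}y$ for $j=1,2,3$. Therefore
$$
|(e^f)''|\le Ce^f(y^2+\beta\epsilon y),\qquad|(e^f)'''|\le Ce^f(y^3+\beta^2\epsilon^2y).
$$
We always have $f(u)-f(0)\le Cy$. If $\sigma=-1$, monotonicity also gives $f(u)-f(0)\le Cs\epsilon/N\le C$.

Bound the remainder by the third derivative when $y\le1$, and by the second when $y>1$. The relative remainder is then at most
$$C\{\omega(y)e^{Ky}+\beta^2\epsilon^2y\},$$
where $K$ is a constant and $K=0$ if $\sigma=-1$.

Since $\mathbb Eq=1/N$, the second term has mean $O(\beta^2\epsilon s/p)$. For the first, use $\omega(y_1+y_2)\le C\{\omega(y_1)+\omega(y_2)\}$ and $p\,\omega(s\epsilon/N)\le Cs\epsilon$. The function $\omega(y)e^{Ky}$ is convex, and $q$ is a convex combination of terms $\langle\mathbf r,v\rangle^2$. So (4) shows that the first term has mean $o(s/p)$.

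**Step 2. The Gaussian remainder.** Let $T(u)=\operatorname{tr}e^{\beta(\mathbf M+u\mathbf Z')}$. Duhamel's formula and Hölder's inequality give $|T^{(j)}|\le(\beta\|\mathbf Z'\|)^jT$. Define $f$ as before with $\mathbf Z'$ in place of $\mathbf Z$, and put $y'=s(|\operatorname{tr}\rho\mathbf Z'|+\beta\|\mathbf Z'\|^2)$. Then
$$|f'|\le Cy',\qquad|f''|\le Cs\beta\|\mathbf Z'\|^2,\qquad|f'''|\le Cs\beta^2\|\mathbf Z'\|^3.$$
By Lemma 4.3(a) and $s\tau=O(1)$, the sub-exponential norm of $y'$ is $O(\sqrt{s/p})=O(\epsilon)$. The expected relative remainder is therefore at most
$$
C\,\mathbb E\Big[e^{Cy'}\big(y'^3+y's\beta\|\mathbf Z'\|^2+s\beta^2\|\mathbf Z'\|^3\big)\Big]\le C\beta^2\epsilon\,s/p=o(s/p).
$$

Finally, suppose $s\epsilon\to0$. By Lemma 4.3(a), the left side of (4) is at most $Cp(s\epsilon)^3\tau/n\le Cs(s\epsilon)(s\tau)=o(s)$. ∎

### 4.9 Proof of Lemma 4.5

We place large entries in one column. This is the collision mechanism of Li et al. (2026), here with a growing number of rows. As in Augeri (2016), the rare entries then act as a spike.

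Write $\pi=\pi_n$. Using extra independent randomness, mark each row with probability exactly $\pi$, in such a way that marked rows satisfy $\langle\mathbf r_k,v_0\rangle^2\ge u$. Fix $d>\theta(x)$ and put $m=\lceil d/(u\epsilon)\rceil=o(p)$. The probability of exactly $m$ marks is at least
$$
\Big(\frac{p\pi}m\Big)^m(1-\pi)^p=\exp\Big\{-(1+o(1))\,m\log\frac1{p\epsilon\pi}\Big\}.
$$

Condition on such a set of marks and on the marked rows. The matrix $\epsilon\sum_{\rm marked}\mathbf r_k\mathbf r_k^\top$ is positive semidefinite with norm at least $d$. It therefore dominates $d\,vv^\top$ for some $v$. The centering of these rows has norm $\epsilon m/N=o(1)$.

Replace each unmarked row, independently with probability $\pi$, by a fresh marked row. The resulting $p-m$ rows are i.i.d. with the original law. The expected change in norm is at most $2\epsilon p\pi=o(1)$.

Now apply Lemma 4.4 with $s=1$, $\mathbf M=d\,vv^\top$ and $A$ arbitrarily large, followed by Lemmas 4.3(a) and 4.2. Since $d+1/d>x$, the conditional probability of $\lambda_1(\mathbf B_n)\ge x$ tends to one, uniformly in the conditioning. Letting $d\downarrow\theta(x)$ completes the proof. ∎

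## References

Augeri, F. (2016). Large deviations principle for the largest eigenvalue of Wigner matrices without Gaussian tails. *Electron. J. Probab.* **21**.

Ben Arous, G., Dembo, A. and Guionnet, A. (2001). Aging of spherical spin glasses. *Probab. Theory Related Fields* **120**.

Bingham, N. H., Goldie, C. M. and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geom. Funct. Anal.* **34**.

Chatterjee, S. (2005). A simple invariance theorem. arXiv:math/0508213.

Cook, N. A., Ducatez, R. and Guionnet, A. (2023). Full large deviation principles for the largest eigenvalue of sub-Gaussian Wigner matrices. arXiv:2302.14823.

Guionnet, A. and Husson, J. (2020). Large deviations for the largest eigenvalue of Rademacher matrices. *Ann. Probab.* **48**.

Guionnet, A. and Maïda, M. (2005). A Fourier view on the R-transform and related asymptotics of spherical integrals. *J. Funct. Anal.* **222**.

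Heiny, J. and Mikosch, T. (2018). Almost sure convergence of the largest and smallest eigenvalues of high-dimensional sample correlation matrices. *Stochastic Process. Appl.* **128**.

Jiang, Q., Zhu, J. and Li, Z. (2025). On eigenvalues of a renormalized sample correlation matrix. arXiv:2505.08210.

Jiang, T. (2004). The limiting distributions of eigenvalues of sample correlation matrices. *Sankhyā* **66**.

Li, Y., Lin, Z., Liu, Y., Xie, J. and Zhao, H. (2026). Staircase phase transitions for the extreme eigenvalues of heavy-tailed sample correlation matrices. arXiv:2610.06731.

Maïda, M. (2007). Large deviations for the largest eigenvalue of rank one deformations of Gaussian ensembles. *Electron. J. Probab.* **12**.

Tropp, J. A. (2026). Comparison theorems for the extreme eigenvalues of a random symmetric matrix. arXiv:2603.04365.
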